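# On the spurious local minimizers of the fourth-power model for packing spheres in a sphere

Claude

*Autonomous unpublished manuscript*

**Abstract** Birgin, Gardenghi, Martínez, and Santos (Optim. Lett., 2019) tested a third-order method on a penalty function whose zeros are the packings of $N$ spheres of radius $r$ in a sphere of radius $R$. Their local method found a packing in every run. We ask how few spheres can trap such a method, and how bad the trap can be. Assume $R\ge7r$. If $N\le\sqrt6\,R/r-9$, every second-order stationary point is a packing. For each $N\ge38$, on the other hand, there is an interval of radii with $N<2\pi R/r$ for which spurious local minimizers exist. With the normalization $2r=1$, the value at a second-order stationary point is always $O(\min\{N^2/R^2,N^3/R^4\})$. Local minimizers attain the order $N^2/R^2$ when $N$ lies between suitable constant multiples of $R^2$ and $R^4$. All six published instances have spurious local minimizers.

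**Keywords** Unconstrained minimization · Sphere packing · Spurious local minimizers · Second-order stationarity · Jamming

## 1 Introduction

In 2019, Birgin, Gardenghi, Martínez, and Santos [3] applied a regularized third-order method to the function

$$
f(x)=\sum_{i<j}\max\{0,(2r)^2-\|c_i-c_j\|^2\}^4+\sum_{i=1}^N\max\{0,\|c_i\|^2-(R-r)^2\}^4, \tag{1}
$$

where $x=(c_1,\dots,c_N)$ and $c_i\in\mathbb R^3$. Its zeros are the packings of $N$ spheres of radius $r$ in a sphere of radius $R$. Models of this type are studied in [4] and underlie the package Packmol [10]. The theory in [3] guarantees only a small gradient. Nevertheless, in six instances with volume density 30%, the method drove $f$ below $10^{-10}$. It is natural to ask whether, at low density, there is simply nothing else to converge to.

The closest earlier results concern hard spheres. In a box [2] and in a disc [1], the sparsest configurations with balanced contact forces are rows across the container. This is a first-order notion, and a row can buckle. Böröczky [5] and Kahle [9] constructed packings of vanishing density in which no single disc can move. This does not exclude collective motions, so it does not yield local minimizers. For congruent spheres that also resist collective motions, the tunneled crystals of Torquato and Stillinger [15] have density about $0.49$. Dennis and Corwin [7] reached much lower densities with spheres of different radii and periodic boundary conditions, and verified stability numerically for finite sizes. We are not aware of a proof that congruent spheres in a ball can be collectively jammed at vanishing density, or of sharp bounds on the value of a bad local minimizer of (1).

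The present paper shows that the landscape of (1) is governed by the circumference and the area of the container, rather than by its volume. For $R\ge7r$ we prove the following.

- *Fewest spheres.* For $N\ge38$, the supremum of the ratios $R/r$ for which (1) has a spurious local minimizer lies between $N/(2\pi)$ and $(N+9)/\sqrt6$ (Theorems 1 and 2). The examples are belts along the equator, of density $O(r^2/R^2)$, and each exists for a short interval of radii. The constant $2\pi$ is asymptotically optimal when all overlapping spheres touch the wall (Theorem 5).
- *Worst value.* At every second-order stationary point, $f/(2r)^8$ is $O(\min\{N^2(r/R)^2,N^3(r/R)^4\})$ (Theorem 3). In particular, the value per sphere tends to zero if $N=o(R^2/r^2)$. When $N$ lies between suitable constant multiples of $(R/r)^2$ and $(R/r)^4$, the order $N^2(r/R)^2$ is attained by a local minimizer (Theorem 4). Its value exceeds the expected value at random centers by a factor of order at least $R/r$.

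Two tools come from elsewhere. Rigidity of the belts is certified by a positive equilibrium stress, as is standard for tensegrities and spherical codes [6,11]. The upper bound on the value uses Serre's inequality for positive semidefinite tensor fields [12,13], which he applied to hard-sphere collisions in [14]. Our step is to show that the second-order condition forces the determinant in that inequality to be large.

Section 2 states the optimality conditions. Section 3 treats the number of spheres and Section 4 the worst-case value. Section 5 returns to the instances of [3], and Section 6 lists what remains open.

**Notation** The norm $\|\cdot\|$ is Euclidean. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C>0$.

## 2 Model problem

Divide all lengths by $2r$ and set $\rho=(R-r)/(2r)$, so that $R/r=2\rho+1$. Define

$$
e_{ij}=c_i-c_j,\quad d_{ij}=\|e_{ij}\|,\quad o_{ij}=\max\{0,1-d_{ij}^2\},\quad w_i=\max\{0,\|c_i\|^2-\rho^2\}.
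$$

Then $f/(2r)^8$ becomes the coercive $C^3$ function

$$
F(x)=\sum_{i<j}o_{ij}^4+\sum_iw_i^4 .
$$

A point is *second-order stationary* if $\nabla F=0$ and $\nabla^2F\succeq0$ there. A local minimizer is *spurious* if its value is positive although $\min F=0$. The following assumption is in force throughout.

**Assumption A1** $\rho\ge3$, that is, $R\ge7r$.

The face-centered cubic lattice with minimal distance 1 has $\sqrt2$ points per unit volume. Averaging over its translates gives

$$
N\le5.9\,t^3\ \Longrightarrow\ \text{a ball of radius $t$ contains $N$ points at mutual distances}\ge1. \tag{2}
$$

Spheres $i\ne j$ are *neighbors* if $o_{ij}>0$, and $D_i$ is the number of neighbors of $i$. Set $\omega_{ij}=o_{ij}^3$, $\mu_i=w_i^3$, and

$$
P_i=\sum_{j\ne i}\omega_{ij},\qquad A_i=\sum_{j\ne i}\omega_{ij}e_{ij}e_{ij}^T,\qquad V_i=\operatorname{tr}A_i,\qquad V=\tfrac12\sum_iV_i .
$$

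Note that $V_i\le P_i\le D_i$. The gradient of $F$ with respect to $c_i$ vanishes if and only if

$$
\sum_{j\ne i}\omega_{ij}e_{ij}=\mu_ic_i. \tag{3}
$$

Summing (3) over $i$, before and after taking the inner product with $c_i$, shows that at a stationary point

$$
\sum_i\mu_ic_i=0,\qquad V=\sum_i\mu_i\|c_i\|^2,\qquad\sum_i\mu_i\|c_i\|\le V/\rho. \tag{4}
$$

If only $c_i$ moves, along a unit vector $v\perp c_i$, the second derivative of $F$ is nonnegative if and only if

$$
6\sum_{j\ne i}o_{ij}^2\langle e_{ij},v\rangle^2\ge P_i-\mu_i. \tag{5}
$$

We will also use the identity

$$
2\langle c_i,e_{ij}\rangle=d_{ij}^2+\|c_i\|^2-\|c_j\|^2. \tag{6}
$$

The next lemma says that a stable compressed sphere is pressed in every tangential direction.

**Lemma 1** *Let $x$ be second-order stationary. Then $\mu_i\le P_i/2$ for all $i$. If $D_i\ge1$ and $v\perp c_i$ is a unit vector, then*

$$
V_i\ge v^TA_iv\ge(P_i/12)^{3/2}D_i^{-1/2}, \tag{7}
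$$

*and $i$ has neighbors $j,l$ with $\langle c_j,v\rangle>0>\langle c_l,v\rangle$.*

*Proof* If $\mu_i>0$, then $\|c_i\|>3$, and (3) gives $3\mu_i\le P_i$. Neighbors satisfy $|\langle e_{ij},v\rangle|\le1$. Hence (5) and Hölder's inequality give

$$
\frac{P_i}{12}\le\sum_jo_{ij}^2\langle e_{ij},v\rangle^2\le D_i^{1/3}\Big(\sum_j\omega_{ij}|\langle e_{ij},v\rangle|^3\Big)^{2/3}\le D_i^{1/3}(v^TA_iv)^{2/3}.
$$

This proves (7). Thus the numbers $\langle c_j,v\rangle=-\langle e_{ij},v\rangle$ do not all vanish over the neighbors of $i$. By (3), their weighted sum is zero, so both signs occur. □

## 3 The number of spheres in a trap

We begin with the range in which second-order stationarity suffices.

**Theorem 1** *Suppose that Assumption A1 holds and $N\le\sqrt6\,R/r-9$. Then $F$ vanishes at every second-order stationary point.*

*Proof* Let $x$ be second-order stationary with $F(x)>0$. By Lemma 1, some $P_i$ is positive and therefore $V>0$. By (4), the origin is a convex combination of centers with $\mu_i>0$. By Carathéodory's theorem, four of them suffice, with coefficients $\lambda_i$. We have

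$$
\sum_{i,j}\lambda_i\lambda_jd_{ij}^2=2\sum_i\lambda_i\|c_i\|^2>2\rho^2,\qquad\sum_{i\ne j}\lambda_i\lambda_j\le\tfrac34 .
$$

So two of these centers are more than $\rho\sqrt{8/3}$ apart. Let $u$ be the unit vector along the segment joining them, and put $H(u)=\max\{\langle u,c_i\rangle:D_i\ge1\}$. Then $H(u)+H(-u)>\rho\sqrt{8/3}$.

Fix an integer $t\ge0$ with $t+1<H(u)$. For each $i$ with $D_i\ge1$ and $\langle u,c_i\rangle>t$, consider the point $y_i=c_i/\langle u,c_i\rangle$ of the plane $\langle u,y\rangle=1$. If $\langle u,c_i\rangle>t+1$, then $y_j$ is defined for all neighbors $j$ of $i$. Every line of the plane through $y_i$ has an equation $\langle v,y\rangle=0$ with $v\perp c_i$. By Lemma 1, such a line has points $y_j$ strictly on both sides. Hence $y_i$ is interior to the convex hull of the points $y_j$.

This hull therefore has at least three vertices, and they all come from centers with $t<\langle u,c_i\rangle\le t+1$. Summing over $t$, and repeating the argument for $-u$, we obtain

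$$
N\ge3\big(H(u)+H(-u)-2\big)>2\sqrt6\,\rho-6>\sqrt6\,R/r-9,
$$

a contradiction. □

The linear growth in Theorem 1 cannot be improved. For $k\ge19$, let $\varphi=\pi/k$ and define $a,h,\rho_k>0$ by

$$
a=\frac1{2\sin\varphi},\qquad4h^2=1-4a^2\sin^2\frac\varphi2,\qquad\rho_k^2=a^2+h^2 .
$$

Then $\rho_k>k/(2\pi)>3$. The *belt* $b$ consists of the $2k$ vertices of an antiprism:

$$
b_j=\big(a\cos j\varphi,\ a\sin j\varphi,\ (-1)^jh\big),\qquad j\in\mathbb Z/2k\mathbb Z .
$$

For $1\le m\le k$, the number $\|b_j-b_{j+m}\|^2$ equals $4a^2\sin^2(m\varphi/2)$, plus $4h^2$ if $m$ is odd. It is 1 for $m=1,2$ and larger than 1 otherwise. So $b$ is a packing for $\rho=\rho_k$. Let $\mathcal O\subset\mathbb R^{6k}$ be its orbit under rotations.

**Lemma 2** *For $\rho=\rho_k$, every packing of $2k$ spheres sufficiently close to $\mathcal O$ belongs to $\mathcal O$.*

*Proof* Otherwise there are packings $z^\ell\notin\mathcal O$ approaching $\mathcal O$. After rotating, we may assume that $b$ is a point of $\mathcal O$ nearest to $z^\ell$. A subsequence of $(z^\ell-b)/\|z^\ell-b\|$ converges to a unit vector $v=(v_j)$. This vector is orthogonal to $(Sb_j)_j$ for every skew-symmetric matrix $S$, and it satisfies

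$$
\langle b_j,v_j\rangle\le0,\qquad\langle b_j-b_{j+m},v_j-v_{j+m}\rangle\ge0\quad(m=1,2). \tag{8}
$$

With $\beta=1/(2-2\cos\varphi)>0$, checking the horizontal and vertical components gives

$$
(2b_j-b_{j-1}-b_{j+1})+\beta\,(2b_j-b_{j-2}-b_{j+2})=4b_j .
$$

Taking inner products with $v_j$ and summing yields

$$
\sum_j\langle b_j-b_{j+1},v_j-v_{j+1}\rangle+\beta\sum_j\langle b_j-b_{j+2},v_j-v_{j+2}\rangle=4\sum_j\langle b_j,v_j\rangle .
$$

So equality holds throughout (8). Equivalently,

$$
\langle b_i,v_j\rangle+\langle b_j,v_i\rangle=0\quad\text{whenever }|i-j|\le2. \tag{9}
$$

Any three consecutive vectors $b_j$ are linearly independent. Indeed, $b_1-b_{-1}$ is parallel to the second axis, while $b_0=(a,0,h)$ and $b_1+b_{-1}=(2a\cos\varphi,0,-2h)$; the other triples follow by symmetry.

By (9), the linear map $S$ with $Sb_j=v_j$ for $j=0,1,2$ is skew-symmetric. The vectors $v'_j=v_j-Sb_j$ also satisfy (9). If $v'_{j-2}=v'_{j-1}=0$, then $v'_j$ is orthogonal to $b_{j-2},b_{j-1},b_j$, and so it vanishes. By induction $v=(Sb_j)_j$, which is a contradiction. □

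The algorithms of [3] accept a step only if it satisfies a descent condition of the form

$$
F(x^{\ell+1})\le F(x^\ell)-\alpha\|x^{\ell+1}-x^\ell\|^{p+1}. \tag{10}
$$

Rescaling the problem or changing the norm only changes $\alpha$. The next theorem shows that the belt traps every such method, whatever its order and however well its subproblems are solved.

**Theorem 2** *Let $N\ge38$, $k=\lfloor N/2\rfloor$, $\alpha>0$, and $p\ge1$. There is $\delta>0$ such that, for all $\rho\in(\rho_k-\delta,\rho_k)$, we have $N<2\pi R/r$ and $\min F=0$, and there is a nonempty open set $\mathcal T$ with the following properties.*

*(a) The infimum of $F$ on $\mathcal T$ is positive and is attained at a spurious local minimizer. At that point, every sphere with a neighbor has $\|c_i\|>\rho$.*

*(b) Every sequence that starts in $\mathcal T$ and satisfies (10) remains in $\mathcal T$.*

*Proof* Take $\delta\le\rho_k-k/(2\pi)$. Then $R/r>k/\pi+1>N/(2\pi)$. Also $5.9\rho^3\ge2k+1$, so $\min F=0$ by (2).

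Let $z$ denote the first $2k$ centers of $x$, and let $G_\rho(z)$ be the function $F$ for these centers alone. For $\rho<\rho_k$ we have $F(x)\ge G_\rho(z)\ge G_{\rho_k}(z)$. By Lemma 2, there is $\eta>0$ such that $G_{\rho_k}(z)>0$ whenever $0<\operatorname{dist}(z,\mathcal O)\le2\eta$. Reducing $\eta$, we may assume that the centers of $z$ in this neighborhood of $\mathcal O$ satisfy

$$
\|c_i\|>1,\qquad d_{ij}^2>\big|\|c_i\|^2-\|c_j\|^2\big|. \tag{11}
$$

By compactness, there is $m\in(0,\alpha\eta^{p+1}]$ such that $G_{\rho_k}(z)\ge m$ whenever $\eta\le\operatorname{dist}(z,\mathcal O)\le2\eta$. Define

$$
\mathcal T=\{x:\operatorname{dist}(z,\mathcal O)<\eta,\ F(x)<m\}.
$$

The belt, with $c_N=0$ added if $N$ is odd, has value $2k(\rho_k^2-\rho^2)^4$. It therefore belongs to $\mathcal T$ when $\delta$ is small.

The set $\mathcal T$ is bounded and $F\ge m$ on its boundary, so $F$ has a minimizer in $\mathcal T$. If its value were zero, then $z\in\mathcal O$, but $G_\rho>0$ on $\mathcal O$. If $N$ is odd, sphere $N$ has no neighbor at this minimizer, since otherwise moving it to the origin would decrease $F$. By (3), (6), and (11), every sphere with a neighbor has $\mu_i>0$. This proves (a).

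If $x^\ell\in\mathcal T$, then (10) gives $F(x^{\ell+1})<m$ and $\|x^{\ell+1}-x^\ell\|<\eta$. The first $2k$ centers of $x^{\ell+1}$ are thus within $2\eta$ of $\mathcal O$. By the choice of $m$, they are at distance less than $\eta$ from it. This proves (b). □

## 4 The worst-case value

The belts have very small values. We now determine how large the value at a stable point can be. First-order information gives no control: placing all centers at the origin yields a stationary point of value $N(N-1)/2$.

Partition $\mathbb R^3$ into half-open cubes $Q$ of side $1/4$. Write $i\in Q$ if $c_i\in Q$, and let $n_Q$ be the number of such $i$. Write $Q'\sim Q$ if $Q'$ is one of the $729$ cubes of the $9\times9\times9$ block centered at $Q$. Centers in the same cube are less than $1/2$ apart. All neighbors of $i\in Q$ lie in cubes $Q'\sim Q$.

The following lemma reduces the problem to estimating $V$.

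**Lemma 3** *At a second-order stationary point, $F\lesssim V$, and every $\omega_{ij}$ and every $\mu_i$ is $\lesssim V/\rho$.*

*Proof* Let $s_i$ be the number of $j\ne i$ with $d_{ij}<1/2$, and let $I=\{i:s_i\ge1\}$. Since $P_i\ge(3/4)^3s_i$, inequality (7) gives

$$
V_i\gtrsim s_i^{3/2}D_i^{-1/2}\qquad(i\in I). \tag{12}
$$

Let $\nu_Q$ be the number of indices of $I$ in $Q$. Then $n_Q\le\nu_Q+1$ and $\nu_Q^2\le2\sum_{i\in Q}s_i$. Hence

$$
\sum_{i\in I}D_i\le\sum_Q\nu_Q\sum_{Q'\sim Q}(\nu_{Q'}+1)\lesssim\sum_Q\nu_Q^2\lesssim\sum_is_i .
$$

By (12) and Hölder's inequality, $\sum_is_i\lesssim V^{2/3}(\sum_{i\in I}D_i)^{1/3}$. Therefore $\sum_is_i\lesssim V$. Pairs with $d_{ij}\ge1/2$ satisfy $o_{ij}^4\le4\omega_{ij}d_{ij}^2$, and $w_i^4\le\mu_i\|c_i\|^2$. Using (4), we get $F\le\frac12\sum_is_i+5V\lesssim V$.

The bound on $\mu_i$ follows from (4). Now fix $i$ and a unit vector $u$. Sum (3) over $L=\{l:\langle u,c_l\rangle>\langle u,c_i\rangle\}$ to obtain

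$$
\sum_{l\in L,\ j\notin L}\omega_{lj}\langle u,e_{lj}\rangle=\sum_{l\in L}\mu_l\langle u,c_l\rangle\le V/\rho .
$$

All terms on the left are nonnegative. Keep those with $j=i$, and add the inequalities for the six signed coordinate vectors $u$. This gives $V_i\le\sum_l\omega_{il}d_{il}\le6V/\rho$.

If $I$ is empty, then $\omega_{ij}\le4V_i$ and we are done. Otherwise choose $i$ maximizing $s_i$. Every cube has $n_Q\le s_i+1\le2s_i$, so $D_i\lesssim s_i$, and (12) gives $V_i\gtrsim1$. Thus $V/\rho\gtrsim1$, while all the $\omega_{lj}$ are at most 1. □

We use the planar case of Serre's compensated integrability inequality [12,13]. It states that every smooth, compactly supported field $M$ of symmetric positive semidefinite $2\times2$ matrices on $\mathbb R^2$ satisfies

$$
\int\det M\lesssim\Big(\int\|\operatorname{div}M\|\Big)^2, \tag{13}
$$

where the divergence is taken row by row. For a $3\times3$ matrix $A$, let $\sigma(A)$ be the sum of its three principal $2\times2$ minors. Put

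$$
X_Q=\Big(\sum_{i\in Q}\sqrt{\sigma(A_i)}\Big)^2 .
$$

**Lemma 4** *At a stationary point, $\sum_QX_Q\lesssim V^2/\rho^2$.*

*Proof* Fix a smooth, compactly supported function $\psi\ge0$ on $\mathbb R^2$ with $\psi\ge1$ on the disc of radius 2 about the origin. Let $\Pi:\mathbb R^3\to\mathbb R^2$ be one of the three coordinate projections, and define

$$
M(y)=\sum_{i<j}\omega_{ij}(\Pi e_{ij})(\Pi e_{ij})^T\int_0^1\psi(y-\Pi c_j-t\,\Pi e_{ij})\,dt .
$$

By the fundamental theorem of calculus and (3),

$$
\operatorname{div}M(y)=\sum_{i<j}\omega_{ij}\Pi e_{ij}\big[\psi(y-\Pi c_j)-\psi(y-\Pi c_i)\big]=-\sum_i\mu_i\,\psi(y-\Pi c_i)\,\Pi c_i .
$$

So (4) and (13) give $\int\det M\lesssim V^2/\rho^2$.

Let $B$ be a square of the projected grid, and let $y\in B$. If $\Pi c_i\in B$, the projected segment from $c_i$ to any neighbor lies within distance 2 of $y$. Hence

$$
M(y)\succeq\tfrac12\sum_{i:\,\Pi c_i\in B}\Pi A_i\Pi^T .
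$$

The function $\sqrt{\det}$ is superadditive on positive semidefinite $2\times2$ matrices. Therefore

$$
\int_B\det M\ge\frac1{64}\sum_{Q:\,\Pi Q=B}\Big(\sum_{i\in Q}\sqrt{\det(\Pi A_i\Pi^T)}\Big)^2 .
$$

Sum over $B$ and over the three projections. The result follows from the Cauchy–Schwarz inequality and $\sqrt{\sigma(A_i)}\le\sum_\Pi\sqrt{\det(\Pi A_i\Pi^T)}$. □

**Theorem 3** *Suppose that Assumption A1 holds. At every second-order stationary point,*

$$
F(x)\lesssim\min\Big\{\frac{N^2}{\rho^2},\ \frac{N^3}{\rho^4}\Big\},\qquad\max_{i\ne j}\,\max\{o_{ij},w_i\}\lesssim\frac N{\rho^{5/3}} .
$$

*Proof* Let $D_i\ge1$, and let $\lambda_1\ge\lambda_2\ge\lambda_3\ge0$ be the eigenvalues of $A_i$. Then $\lambda_1\ge V_i/3$. Since (7) holds on a two-dimensional subspace and $P_i\ge V_i$, we also have $\lambda_2\gtrsim V_i^{3/2}D_i^{-1/2}$. Thus

$$
\sigma(A_i)\ge\lambda_1\lambda_2\gtrsim V_i^{5/2}D_i^{-1/2}.
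$$

Set $V_Q=\sum_{i\in Q}V_i$ and $D_Q=\sum_{i\in Q}D_i$. Hölder's inequality gives

$$
V_Q\lesssim X_Q^{2/5}D_Q^{1/5}. \tag{14}
$$

The integers $m_Q=\sum_{Q'\sim Q}n_{Q'}$ satisfy $V_Q\le D_Q\le m_Q^2$ and $\sum_Qm_Q=729N$.

We use (14) in two ways. First, $V_Q\lesssim X_Q^{2/5}m_Q^{3/5}$. Summing over $Q$, with Hölder's inequality and Lemma 4, gives

$$
V\lesssim(V^2/\rho^2)^{2/5}N^{3/5},\qquad\text{so}\qquad V\lesssim N^3/\rho^4 .
$$

Second, $V_Q^3\lesssim X_QD_Q^{1/2}V_Q^{1/2}\le X_Qm_Q^2$. In the same way,

$$
V\lesssim(V^2/\rho^2)^{1/3}N^{2/3},\qquad\text{so}\qquad V\lesssim N^2/\rho^2 .
$$

Lemma 3 now gives both assertions. □

The next theorem shows that the bound $N^2/\rho^2$ is attained. The minimizer has all its spheres crowded against the wall, and the interior of the container is empty.

**Theorem 4** *There are absolute constants $C_0,\kappa>0$ such that, if Assumption A1 holds and $C_0\rho^2\le N\le\kappa\rho^4$, then $F$ has a local minimizer with $F(x)\gtrsim N^2/\rho^2$. It is spurious if $N\le5.9\rho^3$.*

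*Proof* Let $x$ minimize $F$ on the closed set $\mathcal X=\{x:\|c_i\|\ge\rho\text{ for all }i\}$. We show that $x$ is interior to $\mathcal X$ and has the stated value. Put

$$
n=N/\rho^2\ge1,\qquad E_i=\sum_{j\ne i}o_{ij}^4+w_i^4,\qquad W=\max_iw_i .
$$

The implied constants below do not depend on $C_0$ or $\kappa$, provided $C_0$ is large and $\kappa$ is small.

*The degrees are $O(n)$.* Let $y$ be uniformly distributed on the sphere of radius $\rho$. For $\|c\|\ge\rho$, the variable $\|y-c\|^2$ is uniform on an interval of length $4\rho\|c\|\ge4\rho^2$. So the mean of $\max\{0,1-\|y-c\|^2\}^4$ is at most $1/(20\rho^2)$. Moving $c_i$ to $y$ cannot decrease $F$, and hence $E_i\le n/20$. It follows that $n_Q\lesssim n$ for all cubes, and that $P_i\le D_i\lesssim n$.

*The wall violations are small.* If $w_i=W>0$, then (3) holds for this $i$. By (6),

$$
2W^3\rho^2\le\sum_j\omega_{ij}(d_{ij}^2+W-w_j)\le(1+W)P_i .
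$$

Thus $W^3/(1+W)\lesssim n/\rho^2\le\kappa$. For small $\kappa$, this gives $W\le1$ and $W^3\lesssim\kappa$.

*Every sphere is strongly compressed.* All centers lie in the shell $\rho\le\|c\|\le\rho+1$, which meets $O(\rho^2)$ cubes. Some cube therefore has $n_Q\gtrsim n$, and for large $C_0$ some sphere $j$ has $E_j\gtrsim n$. Moving $c_j$ to the position of any other center $c_i$ cannot decrease $F$, so $E_j\le E_i+1$. For large $C_0$, we conclude that $E_i\gtrsim n$ and $P_i\ge E_i-1\gtrsim n$ for all $i$. In particular,

$$
F(x)\ge\tfrac12\sum_iE_i\gtrsim N^2/\rho^2 .
$$

*No constraint is active.* Suppose that $\|c_i\|=\rho$. Moving $c_i$ along a tangent line keeps $x$ in $\mathcal X$, so (5) holds with $\mu_i=0$. The computation in Lemma 1 then gives

$$
V_i\gtrsim P_i^{3/2}D_i^{-1/2}\gtrsim P_i .
$$

Moving $c_i$ radially outward also keeps $x$ in $\mathcal X$, so $\sum_j\omega_{ij}\langle c_i,e_{ij}\rangle\le0$. By (6), this means

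$$
V_i\le\sum_j\omega_{ij}w_j\le WP_i .
$$

Hence $W\gtrsim1$, which is impossible for small $\kappa$.

So $x$ is an unconstrained local minimizer. The last assertion follows from (2). □

For independent uniform centers in the ball of radius $\rho$, the expected value of $F$ is at most $N^2/(2\rho^3)$. At the 30% density used in [3] and for large $N$, a random point therefore has expected value $O(N)$, while the worst local minimizer has value $\Theta(N^{4/3})$.

Theorem 3 also lets us show that no trap resting on the wall is asymptotically cheaper than the belt.

**Theorem 5** *Let $x$ be second-order stationary with $F(x)>0$, and suppose that every sphere with a neighbor has $\|c_i\|\ge\rho$. Then $N\ge(2\pi-o(1))R/r$ as $R/r\to\infty$, uniformly in $x$.*

*Proof* We may assume $N\le4\pi\rho$. By Theorem 3, all $o_{ij}$ and $w_i$ are $o(1)$. Project the centers that have neighbors radially onto the unit sphere, and join neighbors by geodesic arcs. The arcs have length $(1+o(1))/\rho$, and any two vertices are at least $(1-o(1))/\rho$ apart.

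The arcs do not cross, because a crossing would put two endpoints within $(1/\sqrt2+o(1))/\rho$ of each other. The angles between consecutive arcs at a vertex are at least $60^\circ-o(1)$. By Lemma 1, they are less than $180^\circ$. So every vertex has between three and six angles, and at most one of them exceeds $160^\circ$.

Keep one connected component of this graph, so that its faces are discs. Consider a face with $q$ corners, area $\mathcal A$, and perimeter $\mathcal L=(1+o(1))q/\rho$. By the Gauss–Bonnet formula, $\mathcal A$ and the positive exterior angles add up to $2\pi$. Hence $\mathcal A<2\pi$, and all but at most 18 corners exceed $160^\circ$. The spherical isoperimetric inequality $\mathcal L^2\ge\mathcal A(4\pi-\mathcal A)$ gives

$$
\mathcal A\le\min\{\mathcal L,\ \mathcal L^2/(2\pi)\}.
$$

There are at most $6N$ corners in all. The faces with $q\le\sqrt\rho$ therefore have total area $O(N\rho^{-3/2})=o(1)$. The other faces have total area $4\pi-o(1)$, so they satisfy $\sum q\ge(4\pi-o(1))\rho$. Counting their corners that exceed $160^\circ$, we obtain

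$$
N\ge\sum(q-18)\ge(1-18/\sqrt\rho)\sum q\ge(4\pi-o(1))\rho .
$$

Since $R/r=2\rho+1$, this is the claim. □

## 5 The large-scale instances

Theorem 2 concerns special radii, and the constants of Theorem 4 are not explicit. A lightly compressed shell gives a criterion that can be checked directly. Its proof moves centers radially outward, a device used for hard spheres in [8].

**Theorem 6** *Suppose that Assumption A1 holds and $16\rho^2<N\le5.9(\rho-1)^3$. Then $F$ has a spurious local minimizer.*

*Proof* Let $K$ be the largest number of points on the sphere of radius $\rho$ with mutual distances at least 1. Their angular distances are at least $\gamma=2\arcsin(1/(2\rho))\le1.005/\rho$. The open caps of angular radius $\gamma/2$ about them are disjoint. Each covers a fraction $\sin^2(\gamma/4)\ge1/(16\rho^2)$ of the sphere, so $K\le16\rho^2<N$.

We first add one point at small cost. Choose the north pole on the boundary of one of the caps. Multiply all polar angles, measured from the south pole, by

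$$
\lambda=\frac{\pi-\gamma}{\pi-\gamma/2}\ge1-\frac{0.17}\rho>0.94 .
$$

A new center at the north pole now has no neighbor. Since $\sin\lambda\theta\ge\lambda\sin\theta$ on $[0,\pi]$, the map $\theta\mapsto\min\{\theta/\lambda,\pi\}$ induces a $1/\lambda$-Lipschitz map of the sphere. The old points therefore remain at angular distances at least $\lambda\gamma$. Consequently $d_{ij}\ge\lambda$ and $o_{ij}\le0.34/\rho$.

Comparing areas of caps gives $D_i+1\le(1+2/\lambda)^2<10$, so there are at most $4K$ overlapping pairs. The value of this configuration of $K+1$ spheres is at most

$$
64\rho^2(0.34/\rho)^4<1/8 .
$$

Let $z$ minimize the function $F$ for $K+1$ spheres subject to $\|c_i\|\ge\rho$ for all $i$. Its value is less than $1/8$, and it is positive by the definition of $K$. Since $(o_{ij}+w_j)^4\le8(o_{ij}^4+w_j^4)<1$, we have

$$
d_{ij}^2\ge1-o_{ij}>\max\{w_i,w_j\}\ge\big|\|c_i\|^2-\|c_j\|^2\big| .
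$$

The inequality $d_{ij}^2>\big|\|c_i\|^2-\|c_j\|^2\big|$ persists near $z$. By (6), it implies that moving centers radially outward decreases no distance.

Given $z'$ close to $z$, move every center with $\|c_i\|<\rho$ radially out to radius $\rho$. This does not increase $F$ and produces a point satisfying the constraints. Hence $F(z')\ge F(z)$, and $z$ is an unconstrained local minimizer.

By (2), the remaining $N-K-1$ centers can be placed without overlaps in the ball of radius $\rho-1$. The terms they add to $F$ are nonnegative everywhere and vanish at this point, so local minimality is preserved. Finally, $\min F=0$ by (2). □

Table 1 shows that Theorem 6 applies to all six instances of [3].

**Table 1** The instances of [3, Table 2], in which $r=1$. The last two columns are rounded.

| $N$ | $R$ | $\rho$ | $16\rho^2$ | $5.9(\rho-1)^3$ |
|---|---|---|---|---|
| 1,000 | 14.93 | 6.965 | 776 | 1,252 |
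| 2,000 | 18.82 | 8.910 | 1,270 | 2,920 |
| 4,000 | 23.71 | 11.355 | 2,063 | 6,551 |
| 6,000 | 27.14 | 13.070 | 2,733 | 10,375 |
| 8,000 | 29.88 | 14.440 | 3,336 | 14,323 |
| 10,000 | 32.18 | 15.590 | 3,889 | 18,324 |

## 6 Conclusions

No positive bound on the density frees the model (1) of spurious local minimizers. For suitable radii, they appear as soon as the number of spheres is proportional to the circumference of the container. Their value per sphere is small while the number of spheres is small compared with the area, and it can be large beyond that point. The success reported in [3] must therefore be attributed to the starting points and the trajectories, since the landscape of each instance contains traps. Nothing here estimates the probability of meeting a trap from a random start.

Three questions remain open. The first is whether traps running through the interior can beat the constant $2\pi$; Theorem 1 only shows that they cannot beat $\sqrt6$. The second is whether $O(R/r)$ spheres form a trap for every large radius, since for arbitrary large radii we have only the $O(R^2/r^2)$ bound of Theorem 6. The third concerns the largest single overlap at a second-order stationary point. It tends to zero when $N=o(\rho^{5/3})$ and can stay bounded away from zero when $N$ is of order $\rho^2$, and we do not know the correct exponent.
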